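\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\tr}{\mathsf{trace}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\bs}{\boldsymbol}

\title{On a sum-of-squares version of the convexity theorem of Davis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We prove that sos-convexity passes from all symmetric polynomials of even degree $d$ in the eigenvalues of an $n\times n$ symmetric matrix to the corresponding polynomials in its entries if and only if $n\le 2$ or $d\le 4$.
\end{abstract}

\section{Introduction}

In~\cite{GK}, Green and Kim gave an explicit certificate for the following fact:
\begin{theorem}\label{theorem:GK}
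For real symmetric matrices $A$ and $B$ of any size, the $t^2$-coefficient of $\tr((A+tB)^6)$ can be written as a sum of squares of polynomials in the matrix entries.
\end{theorem}
Their motivation was a positivity question of Collins, Dykema, and Torres-Ayala~\cite{CDT}, which has since been settled by work of Hein\"avaara~\cite{Hei}. The coefficient of $t^2$ also has a meaning of its own. For a polynomial $p$, put
\[H_p(x;\dot x)=\frac{d^2}{dt^2}\,p(x+t\dot x)\Big|_{t=0}.\]
Following Helton and Nie~\cite{HN}, call $p$ \emph{sos-convex} if its Hessian $H_p$ is a sum of squares of polynomials in $(x,\dot x)$. Theorem~\ref{theorem:GK} says that $\tr(A^6)$ is sos-convex. On diagonal matrices this is obvious, since the Hessian is $30\sum x_i^4\dot x_i^2$. All of the work lies in passing from diagonal matrices to arbitrary ones.

For convexity itself, this passage is always possible. Given a symmetric polynomial $f$ in $n$ variables, let $\widehat f(A)$ be its value at the eigenvalues of $A$. This is a polynomial of the same degree in the entries of $A$. Davis proved in~\cite{Davis}:
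\begin{theorem}
If $f$ is convex, then $\widehat f$ is convex.
\end{theorem}
Together, the two theorems suggest a question which we have not found in the literature:
\begin{question}\label{question:main}
If $f$ is sos-convex, must $\widehat f$ be sos-convex? That is, if the coefficient of $t^2$ in $\widehat f(A+tB)$ is a sum of squares for diagonal $A$ and $B$, is it a sum of squares for symmetric $A$ and $B$?
\end{question}

The answer is yes for $f=\sum x_i^m$ with $m$ even, by~\cite[Theorem 3.7]{CDT}. The strongest earlier result known to us is that of Klep, McCullough, and Nelson~\cite[Theorem 3.1]{KMN}, which gives the answer yes for $f=\sum g(x_i)$ with $g$ any convex polynomial. Two other lifting problems are close. Kummer~\cite{Kummer} lifts a class of symmetric linear matrix inequalities from eigenvalues to matrices. Bettiol, Kummer, and Mendes~\cite[Conjecture 5.6]{BKM} conjecture, in a more general setting, that invariant sums of squares lift to sums of squares. Neither covers a Hessian, which depends on two matrices that need not commute.

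Ahmadi and Parrilo~\cite{AP1,AP2} found convex polynomials that are not sos-convex, and determined the dimensions and degrees in which they occur. We do the same for Question~\ref{question:main}.

\begin{theorem}\label{theorem:main}
Let $n\ge1$ and let $d\ge 2$ be even.
\begin{enumerate}
\item[(a)] If $n\le2$ or $d\le4$, then $\widehat f$ is sos-convex for every sos-convex symmetric polynomial $f$ of degree $d$ in $n$ variables.
\item[(b)] If $n\ge3$ and $d\ge6$, then there is an sos-convex symmetric polynomial $f$ of degree $d$ in $n$ variables such that $\widehat f$ is not sos-convex. For $d\ge8$, it can be chosen homogeneous.
\end{enumerate}
\end{theorem}

Thus the degree in Theorem~\ref{theorem:GK} is exactly the first one in which a certificate on diagonal matrices is not enough. The polynomials $\widehat f$ in (b) are convex and orthogonally invariant, and they are sos-convex on every subspace of commuting matrices. No step of the proof uses a computer.

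Section~\ref{section:defs} defines the ingredients of a sextic $f_n$ for each $n\ge3$, and Section~\ref{section:sos} proves that $f_n$ is sos-convex. Sections~\ref{section:three} and~\ref{section:four} prove that $\widehat f_n$ is not. In both, zeros of the Hessian restrict the possible squares, as in the method of Choi and Lam~\cite{CL}, and the rotations fixing a matrix with a repeated eigenvalue then give a contradiction. Section~\ref{section:positive} proves (a), and Section~\ref{section:higher} completes (b).

\subsection{Notation for invariant sums of squares}

Let $W=\{x\in\R^n:\sum x_i=0\}$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We write $v^\circ$ for the orthogonal projection of a vector to $W$, and also for the traceless part of a matrix. Functions on $W$ or on traceless matrices are extended by this projection. Products of vectors are coordinatewise. For $x,\dot x\in W$, a \emph{power sum} is a polynomial $\sum_i x_i^a\dot x_i^b$, and
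\[p_a=\sum x_i^a,\qquad U_a=\sum x_i^a\dot x_i,\qquad Y=\sum\dot x_i^2.\]
Irreducible representations of $\Sy_n$ are named by partitions, so $W=(n-1,1)$ and $\Lambda^2W=(n-2,1,1)$. The representation of $SO(3)$ on harmonic forms of degree $\ell$ is $\mathcal H_\ell$.

We use three standard facts. First, the cone of sums of squares of bounded degree is closed. Second, suppose that $p$ is sos-convex of degree $2m$ and invariant under a compact linear group. Averaging a Gram matrix and taking its square root (see~\cite{GP}) gives $H_p=|\Phi(x;\dot x)|^2$, where $\Phi$ is an equivariant polynomial map into an orthogonal representation, linear in $\dot x$ and of degree at most $m-1$ in $x$. We call $\Phi$ a \emph{certificate} for $p$. Third (see~\cite{LS}), for $A=\diag(x)$ with distinct entries,
\begin{equation}\label{eq:hessian}
H_{\widehat f}(A;B)=H_f(x;b_{11},\dots,b_{nn})+2\sum_{i<j}\frac{\partial_if-\partial_jf}{x_i-x_j}\,b_{ij}^2 .
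\end{equation}

\section{Definitions of relevant polynomials and maps}\label{section:defs}

The sextic $f_3$ is given by a formula. For $n\ge4$ we define a sum of squares $H$, which will turn out to be the Hessian of $f_n$.

\subsection{Definition of $f_3$}

For $n=3$, put $P=p_2/6$ and $Q=p_3/6$, and define
\begin{equation}\label{eq:f3}
120f_3=283P^3-86Q^2+1530PQ+9630P^2+32400Q+121500P.
\end{equation}
On traceless matrices, $\widehat f_3$ is the same expression in $P=\tr(A^2)/6$ and $Q=\tr(A^3)/6$.

\subsection{Definition of the plane $\Pi$}

For the rest of this section, fix $n\ge4$ and put $\theta=1-2/n$ and $\eta=2\theta-1$. If $v_3=\dots=v_n$, put
\[v^+=\tfrac12(v_1+v_2)-v_3,\qquad v^-=\tfrac12(v_1-v_2),\]
so that $|v^\circ|^2=2\theta(v^+)^2+2(v^-)^2$. Let $\Pi$ be the plane of all such vectors in $W$. It has coordinates $\delta=x^+$ and $y=x^-$:
\[x=(\theta\delta+y,\ \theta\delta-y,\ (\theta-1)\delta,\ \dots,\ (\theta-1)\delta).\]
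Put $z=\delta-1$. The phrase ``on $\Pi$'' means that both $x$ and $\dot x$ lie in $\Pi$, and then $\dot z=\dot x^+$ and $\dot y=\dot x^-$. A map that is linear in $\dot x$ is \emph{flat} if, on $\Pi$, its coefficient of $\dot y$ is divisible by $y^2$ when $z=0$.

\subsection{Definition of the summands of $H$}

\subsubsection{The map $\tau$}

Let $\tau=(U_2-2\theta U_1)/(2\theta)$. On $\Pi$,
\begin{equation}\label{eq:tau}
\tau=2yz\,\dot y+\bigl(y^2+\delta(\eta z-1)\bigr)\dot z .
\end{equation}

\subsubsection{The map $\omega$}\label{section:omega}

Every $\Sy_n$-equivariant map $W\times W\to W$ that is linear in $\dot x$ and has degree at most $2$ in $x$ is of the form
\[\omega=\bigl((c_0+c_1x+c_2x^2+c_3p_2)\dot x+c_4U_1x\bigr)^\circ .\]
Indeed, its first coordinate is $\Sy_{n-1}$-invariant, and so is a polynomial in $x_1$, $\dot x_1$ and power sums. Put
\[J=\theta c_2+2c_3,\qquad E=2\theta c_2+2c_4,\qquad q=c_2+2c_3+2c_4,\qquad \rho=2J-E.\]
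Since $q-J-E=(1-3\theta)c_2$ and $3\theta\ne1$, we may use $J,q,\rho$ as parameters in place of $c_2,c_3,c_4$. On $\Pi$, the coefficients of $\dot y$ in $\omega^-$ and $\omega^+$ are $c_0+\theta c_1\delta+\theta J\delta^2+qy^2$ and $y(c_1+E\delta)$. So $\omega$ is flat exactly when $c_1=-E$ and $c_0=\theta(E-J)$, which we now assume. Then
\begin{equation}\label{eq:omega}
\begin{aligned}
\omega^-&=\bigl(\theta z(\rho+Jz)+qy^2\bigr)\dot y+\theta Eyz\,\dot z,\\
\omega^+&=Eyz\,\dot y+\Bigl(q-J+\bigl(2q-2(1-\theta)J-E\bigr)z+\bigl(q-(1-\theta)(J+E)\bigr)z^2+Jy^2\Bigr)\dot z .
\end{aligned}
\end{equation}

\subsubsection{The maps $\sigma$ and $\alpha$}

Let $j,k,\beta,\gamma$ be real numbers, with $k=0$ if $n=4$. We take equivariant maps $\sigma$ and $\alpha$ which, on $\Pi$, are fixed unit vectors times
\begin{align}
&-(j+k)yz\,\dot y+\bigl(jy^2+\delta(kz-j)\bigr)\dot z,\label{eq:sigma}\\
&(\beta z\delta+\gamma y^2)\dot y-y\bigl(\gamma+(\beta+\gamma)z\bigr)\dot z,\label{eq:alpha}
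\end{align}
respectively. To construct them, let $a\vee b$ be the array
\[(a_{i_1}-a_{i_2})(b_{i_3}-b_{i_4})+(b_{i_1}-b_{i_2})(a_{i_3}-a_{i_4})\]
indexed by distinct $i_1,\dots,i_4$, and let $a\wedge b$ stand for $a^\circ\wedge b^\circ$. When $a^\circ,b^\circ\in\Pi$, these are fixed non-zero vectors times $a^+b^+-a^-b^-$ and $a^-b^+-a^+b^-$. On $\Pi$, the coordinates $(v^+,v^-)$ of $x^2$ are $(\eta\delta^2+y^2,\,2\theta\delta y)$, and those of $x\dot x$ are $(\eta\delta\dot z+y\dot y,\,\theta\delta\dot y+\theta y\dot z)$. After normalization, we therefore obtain:
\begin{itemize}
\item $(j,k)=(1,\eta)$ from $\dot x\vee x^2-2\theta\,\dot x\vee x$;
\item $(j,k)=(-\theta,\eta)$ from $(x\dot x)\vee x+(1-\theta)\,\dot x\vee x$;
\item $(\beta,\gamma)=(\eta,1)$ from $\dot x\wedge x^2-\eta\,\dot x\wedge x$;
\item $(\beta,\gamma)=(\theta,-1)$ from $(x\dot x)\wedge x-\theta\,\dot x\wedge x$.
\end{itemize}
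Linear combinations give all the stated parameter values.

\subsubsection{The polynomial $Z$}

For a three-element set $S\subset[n]$, let $\Delta_S$ be the minor on rows $S$ of the matrix with columns $\mathbf 1,x,\dot x$. Put
\[Z=\sum_S\Delta_S^2\sum_{\substack{a<b\\ a,b\notin S}}(x_a-x_b)^2 .\]
On $\Pi$ we have $\Delta_S=0$ unless $1,2\in S$, so $Z$ vanishes on $\Pi$. For $n=4$ it vanishes identically.

\subsection{Definition of $H$}

Let
\begin{equation}\label{eq:H}
H=T\tau^2+\frac1{2\theta}|\omega|^2+|\sigma|^2+|\alpha|^2+wZ .
\end{equation}
The number $w$ is chosen in Section~\ref{section:sosn}. The other parameters are chosen to annihilate
\begin{align*}
C_1&=2\rho q+2\beta\gamma+3\gamma^2,\\
C_2&=\rho(q-J+\theta\rho)-j(k+3j)+\beta^2+\beta\gamma+\gamma^2,\\
C_3&=\rho(q-3J+\rho)+k(k+3j)+3\beta\gamma+\gamma^2,\\
C_4&=2J(q-J)-\theta\rho^2-2T-2j^2+\gamma^2-\beta^2,\\
C_5&=2Jq+(4\theta-6)J^2+(2-6\theta)J\rho+\theta\rho^2+2\eta T+2jk+\gamma^2+2\beta\gamma-5\beta^2 .
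\end{align*}

For $n\ge5$, take a small $J>0$ and
\[\rho=0,\quad \beta=-3,\quad\gamma=2,\quad j=\sqrt{7/5},\quad k=2j,\quad
T=\frac{(1-\theta)J^2+\frac{99}{10}}{\theta},\quad q=J+\frac{T+\frac{39}{10}}{J}.\]
Substitution gives $C_1=\dots=C_5=0$.

For $n=4$, where $\theta=\frac12$ and $\eta=0$, take $k=0$, $\gamma=1$ and a small $\rho>0$. We solve $C_1=C_3=0$ by
\[\rho q=-\beta-\tfrac32,\qquad \rho J=\tfrac13\rho^2+\tfrac23\beta-\tfrac16 .\]
Then $\rho^2C_5$ is a polynomial in $\beta$ and $\rho$, equal to $-\frac7{18}(2\beta+1)(4\beta-1)$ at $\rho=0$. It therefore has a real root $\beta$ tending to $-\frac12$ as $\rho\to0$, and we choose this root. Now $\rho q\to-1$ and $\rho J\to-\frac12$. The equations $C_2=0$ and $C_4=0$ determine $j^2$ and $T$. Both are positive for small $\rho$, since $3j^2\to\frac14$ and $\rho^2T\to\frac14$.

In both cases the parameters satisfy
\begin{equation}\label{eq:signs}
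T>0,\qquad \beta\gamma<0,\qquad (J-\rho)q>0,\qquad 5\gamma^4>4\rho^2(q^2+\theta\gamma^2).
\end{equation}

\section{Proof of sos-convexity of $f_n$}\label{section:sos}

\subsection{The case $n=3$}

Write $x=(-s+\sqrt3y,\,-s-\sqrt3y,\,2s)$ and $\zeta=s+iy$. Then $P=|\zeta|^2$ and $Q=\mathrm{Re}\,\zeta^3$, and $\Sy_3$ acts by conjugation and by cube roots of unity. Define real polynomials $u,u',v,v'$ by
\[\bar\zeta\dot\zeta=u+iu',\qquad \zeta^2\dot\zeta=v+iv'.\]
Since $\mathrm{Re}\,\zeta^6=2Q^2-P^3$, the terms of $f_3$ and their Hessians are as follows.
\[\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
\text{term}&P&Q&P^2&PQ&P^3&\mathrm{Re}\,\zeta^6\\ \hline
\text{coefficient}&\frac{2025}2&270&\frac{321}4&\frac{51}4&2&-\frac{43}{120}\\
\text{Hessian}&2|\dot\zeta|^2&6\,\mathrm{Re}(\zeta\dot\zeta^2)&12u^2+4u'^2&20uv-4u'v'&P(30u^2+6u'^2)&30(v^2-v'^2)
\end{array}\]
Put $\omega_3=45\dot\zeta+18\,\overline{\zeta\dot\zeta}+\zeta(7u-iu')$. Then
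\[|\omega_3|^2=2025|\dot\zeta|^2+1620\,\mathrm{Re}(\zeta\dot\zeta^2)+954u^2+234u'^2+252uv+36u'v'+P(49u^2+u'^2).\]
Using $v^2+v'^2=P(u^2+u'^2)$, we obtain
\begin{equation}\label{eq:sos3}
H_{f_3}=\tfrac14(6u+v)^2+\tfrac{87}4(v'-2u')^2+|\omega_3|^2 .
\end{equation}

\subsection{The case $n\ge4$}\label{section:sosn}

On $\Pi$, write $H=H_{yy}\dot y^2+2H_{yz}\dot y\dot z+H_{zz}\dot z^2$. The second term of \eqref{eq:H} restricts to $(\omega^-)^2/\theta+(\omega^+)^2$. Expanding \eqref{eq:tau}--\eqref{eq:alpha} gives
\begin{align*}
\partial_zH_{yy}-\partial_yH_{yz}&=z\delta\bigl(C_2-C_4+(C_3-C_5)z\bigr)+y^2\bigl(C_1+(C_1-C_2+2C_3-C_4)z\bigr),\\
\partial_yH_{zz}-\partial_zH_{yz}&=y\bigl(C_2+C_4+2(C_2+C_3)z+(3C_3-C_5)z^2\bigr)+y^3(C_1-C_2-C_4).
\end{align*}
Both vanish, so $H$ is a Hessian on $\Pi$. The next lemma passes from $\Pi$ to $W$.

\begin{lemma}\label{lemma:plane}
Let $H'(x;\dot x)$ be quadratic in $\dot x$ and a linear combination of products of at most two power sums. If $H'$ is a Hessian on $\Pi$, then it is the Hessian of a symmetric polynomial on $W$.
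\end{lemma}
\begin{proof}
Polarize $H'$ in $\dot x$, and put $K(x,a,b,c)=\partial_aH'(x;b,c)-\partial_bH'(x;a,c)$. This polynomial on $W^4$ is invariant and vanishes on $\Pi^4$. Hence it vanishes whenever its four arguments lie in one plane $\mathrm{span}(e_i^\circ,e_l^\circ)$.

Also, $K$ is a linear combination of products of at most two power sums in $x,a,b,c$. So it is a linear combination of monomials $M$ that each involve at most two indices $i,l$. The differential operator $M(\partial)$ differentiates only along $e_i^\circ$ and $e_l^\circ$. Thus $M$ is orthogonal to $K$ for the positive definite inner product $(M(\partial)K)(0)$. It follows that $K$ is orthogonal to itself, so $K=0$.

Therefore $H'$ is the Hessian of a unique polynomial without constant or linear terms. By uniqueness, that polynomial is symmetric.
\end{proof}

Each summand of \eqref{eq:H} is invariant, and so can be written as a polynomial in power sums. The linear power sums vanish on $W$, so the only possible products of more than two are $p_2^2Y$ and $p_2U_1^2$. For a fixed such expression, let $\Lambda$ be the coefficient of $p_2U_1^2$ minus four times the coefficient of $p_2^2Y$. The Hessian of $p_2^3$ is $6p_2^2Y+24p_2U_1^2$. So if $H$ has an expression with $\Lambda=0$, we may subtract a multiple of this Hessian and apply Lemma~\ref{lemma:plane}.

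We compute an expression for $Z$, writing $\equiv$ for equality up to products of at most two power sums. Put $N_0=p_2Y-U_1^2$. By the Cauchy--Binet formula, $\sum_S\Delta_S^2\prod_{i\in S}w_i$ is the Gram determinant of $\mathbf 1,x,\dot x$ with weights $w_i$. Take $w_i=e^{tx_i^2}$ to first order in $t$, and $w_i=e^{tx_i}$ to second order. This gives
\[\sum_S\Delta_S^2=nN_0,\qquad \sum_S\Delta_S^2\sum_{i\in S}x_i^2\equiv p_2N_0,\qquad \sum_S\Delta_S^2\Bigl(\sum_{i\in S}x_i\Bigr)^2\equiv-p_2N_0 .\]
The inner sum defining $Z$ equals $(n-3)(p_2-\sum_{i\in S}x_i^2)-(\sum_{i\in S}x_i)^2$. Hence $Z\equiv(n-2)^2p_2N_0$, which has $\Lambda=-5(n-2)^2$. We choose $w$ so that $H$ has $\Lambda=0$. Then $H$ is the Hessian of a symmetric sextic, which we call $f_n$.

It remains to see that $wZ$ is a sum of squares. For $n=4$ it is zero. For $n\ge5$, the condition $\rho=0$ says $c_4=2c_3$, so $|\omega|^2$ has
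\[\Lambda=2c_3c_4+c_4^2-4c_3^2=4c_3^2 .\]
As $J\to0$ we have $q\to\infty$, and hence $|c_3|\to\infty$. Meanwhile $\sigma$ and $\alpha$ stay fixed, and $\tau^2$ has $\Lambda=0$. So $w>0$ for small $J$, and $f_n$ is sos-convex.

\section{Proof of failure of sos-convexity of $\widehat f_3$}\label{section:three}

Suppose that $\Phi$ is an $O(3)$-equivariant certificate for $\widehat f_3$, with values in $V$. Let $\phi$ be its restriction to diagonal matrices.

\subsection{The restriction to diagonal matrices}

The real polynomials that are linear in $\dot\zeta$ and of degree at most $2$ in $\zeta$ form a space of dimension $12$. It consists of two trivial representations $u,v$, two sign representations $u',v'$, and four copies of $W$. The $W$-isotypic component of $\phi$ has the form
\begin{equation}\label{eq:std3}
\mathbf c_1\dot\zeta+\mathbf c_2\overline{\zeta\dot\zeta}+\zeta(\mathbf c_3u+i\mathbf c_4u')
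\end{equation}
for real vectors $\mathbf c_1,\dots,\mathbf c_4$.

There is a pair $(\zeta,\dot\zeta)$ with
\[|\zeta|=3,\qquad u=\sqrt5,\qquad u'=\sqrt{27},\qquad v=-6u,\qquad v'=2u'.\]
Indeed, these values satisfy $|v+iv'|=3|u+iu'|$, so we may take $\zeta^3=9(v+iv')/(u+iu')$. At this pair, $\bar\zeta$ times \eqref{eq:std3} equals
\[(\mathbf c_1-6\mathbf c_2+9\mathbf c_3)u+i(\mathbf c_1-2\mathbf c_2+9\mathbf c_4)u'.\]
This vanishes for the coefficients of $\omega_3$. By \eqref{eq:sos3}, the pair is a zero of $H_{f_3}$, and hence of $\phi$. So the trivial and sign components of $\phi$ are $(6u+v)\mathbf t$ and $(v'-2u')\mathbf n$ for some $\mathbf t,\mathbf n\in V$. Moreover $9\mathbf c_3=6\mathbf c_2-\mathbf c_1$ and $9\mathbf c_4=2\mathbf c_2-\mathbf c_1$.

Compare $|\phi|^2$ with \eqref{eq:sos3}. The terms of degree $0$ and $1$ in $\zeta$ give $|\mathbf c_1|=45$ and $\mathbf c_2=\frac25\mathbf c_1+\mathbf c$ with $\mathbf c\perp\mathbf c_1$. With $a=|\mathbf t|^2-\frac14$ and $b=|\mathbf n|^2-\frac{87}4$, what remains is
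\[a(6u+v)^2+b(v'-2u')^2+|\mathbf c|^2\,\bigl|\overline{\zeta\dot\zeta}+\zeta(\tfrac23u+\tfrac29iu')\bigr|^2=0 .\]
The terms of degree $2$ give $36a=4b=-|\mathbf c|^2$, while the coefficient of $\zeta^4\dot\zeta^2$ gives $a=b$. Hence $a=b=0$ and $\mathbf c=0$. So $|\mathbf n|^2=\frac{87}4$, and \eqref{eq:std3} is a constant vector times $\omega_3$.

Let $V_3$ be the $\mathcal H_3$-isotypic component of $V$. We claim that $\mathbf n\in V_3$. If $\Phi_1$ is the part of $\Phi$ that is linear in $A$, then $\Phi_1(A;B)-\Phi_1(B;A)$ equals $-4u'\mathbf n$ on diagonal matrices. Thus $\mathbf n$ lies in an equivariant image of $\Lambda^2\mathcal H_2=\mathcal H_1\oplus\mathcal H_3$. It is fixed by the diagonal rotations, and $\mathcal H_1$ has no non-zero vector fixed by them. This proves the claim.

\subsection{An off-diagonal direction}

Let $s_0=3\sqrt{14}-9$, the positive root of $45-18s-s^2$. Let $A_y$ be the diagonal matrix with $\zeta=s_0+iy$, and let $B=\sqrt3(e_1e_2^T+e_2e_1^T)$. Write
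\[\Phi(A_y;B)=m+y\xi+y^2\mu .\]
By \eqref{eq:hessian}, the squared norm of this vector is $y^{-1}\partial_yf_3$. Taking the coefficient of $y^2$ in \eqref{eq:f3} after this operation, and using $2.22<s_0<2.23$, we get
\begin{equation}\label{eq:upper3}
2\langle m,\mu\rangle+|\xi|^2=\tfrac52s_0^2-153s_0+321<-6 .
\end{equation}

At $(\zeta,\dot\zeta)=(s_0,i)$ we have $u=v=0$ and $\omega_3=i(45-18s_0-s_0^2)=0$, so $\phi=s_0(s_0-2)\mathbf n$. A rotation by $\pi/4$ about the third axis fixes $A_0$ and takes this diagonal direction to $B$. Therefore
\[m\in V_3,\qquad |m|^2=\tfrac{87}4s_0^2(s_0-2)^2 .\]
We now replace $\xi$ and $\mu$ by their projections to $V_3$. This can only decrease the left side of \eqref{eq:upper3}.

The harmonic cubics that transform like $B$ under diagonal rotations are spanned by
\[h_1=X_3(X_1^2-X_2^2),\qquad h_2=X_3(2X_3^2-3X_1^2-3X_2^2).\]
For the invariant inner product $g(\partial)h$ they are orthogonal, with squared norms $4$ and $60$. The quarter turn about the third axis sends $(A_y,B)$ to $(A_{-y},-B)$, negates $h_1$, and fixes $h_2$. Writing $V_3=\mathcal H_3\otimes\R^l$, we conclude that $m,\mu\in h_1\otimes\R^l$ and $\xi\in h_2\otimes\R^l$.

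At $y=-\sqrt3s_0$, the last two eigenvalues of $A_y$ coincide. Rotations about the first axis then fix $A_y$ and act on $B$ with weight $1$. So $m+y\xi+y^2\mu$ has weight $1$ too. It therefore lies in $h\otimes\R^l$, where
\[h=X_3(4X_1^2-X_2^2-X_3^2)=\tfrac52h_1-\tfrac12h_2 .\]
The two summands have squared norms $25$ and $15$. With $\nu=m+3s_0^2\mu$, this gives $3s_0^2|\xi|^2=\frac35|\nu|^2$. Hence
\[2\langle m,\mu\rangle+|\xi|^2=\frac{\frac23\langle m,\nu-m\rangle+\frac15|\nu|^2}{s_0^2}\ \ge\ -\frac{11}9\frac{|m|^2}{s_0^2}=-\frac{319}{12}(s_0-2)^2>-2 .\]
This contradicts \eqref{eq:upper3}, so $\widehat f_3$ is not sos-convex.

\section{Proof of failure of sos-convexity of $\widehat f_n$ for $n\ge4$}\label{section:four}

Suppose that $\Phi$ is an $O(n)$-equivariant certificate for $\widehat f_n$, with values in $V$. Let $\phi$ be its restriction to diagonal matrices.

\subsection{The restriction to diagonal matrices}

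At $z=0$ we have $H_{yy}=(q^2/\theta+\gamma^2)y^4$. So $\phi$ is flat, and so is each of its $\Sy_n$-isotypic components. On $\Pi$, the values of $\phi$ are fixed by $\Sy_{n-2}$. By Young's rule, only the following four types can contribute. Note that $2e_1^\circ$ has $(z,y)=(0,1)$, and that the directions $e_1^\circ,e_2^\circ$ have $(\dot z,\dot y)=(\frac12,\pm\frac12)$.

\begin{itemize}
\item \emph{Type $W$.} By Section~\ref{section:omega}, the component is $\omega/\sqrt{2\theta}$, where \eqref{eq:omega} holds with real vectors $\mathbf J,\mathbf q,\bs\rho$ in place of $J,q,\rho$.

\item \emph{Types $(n)$ and $(n-2,2)$.} The transposition $(1\,2)$ acts trivially on the $\Sy_{n-2}$-fixed vectors. A flat component is therefore
\[\psi=\mathbf a\,yz\,\dot y+(\mathbf b(z)+\mathbf c\,y^2)\dot z\]
on $\Pi$. In both types $\mathbf b(0)+\mathbf c=0$. For type $(n-2,2)$, the vector $\psi(2e_1;e_1)$ is fixed by $\Sy_{n-1}$ and so is zero. For type $(n)$, use $\psi(2e_1;e_1)+(n-1)\psi(2e_1;e_2)=\psi(2e_1;\mathbf 1)=0$.

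\item \emph{Type $\Lambda^2W$.} The transposition acts by $-1$ on the fixed vectors. So on $\Pi$,
\[\psi=(\mathbf b(z)+\bs\gamma y^2)\dot y+y(\mathbf c+\mathbf c'z)\dot z,\qquad \mathbf b(0)=0.\]
This type has no $\Sy_{n-1}$-fixed vector, so $\psi(te_1;e_1)=0$ for all $t$. Taking $t=0$ gives $\mathbf b(z)=\bs\beta z\delta$ for some vector $\bs\beta$. Taking $t=2$ gives $\mathbf c=-\bs\gamma$.
\end{itemize}

\begin{lemma}\label{lemma:rho}
We have $|\bs\rho|\le|\rho|$.
\end{lemma}
\begin{proof}
From \eqref{eq:tau}--\eqref{eq:alpha} we read off the following values.
\[\begin{array}{ll}
\text{coefficient of }y^3\text{ in }H_{yz}&-\gamma^2\\
\text{coefficient of }y^4\text{ in }H_{yy}&q^2/\theta+\gamma^2\\
\text{constant term minus coefficient of }y^4\text{ in }H_{zz}\quad&q^2-2Jq\\
\text{value of }H_{yy}\text{ at }(z,y)=(-1,0)&\theta(J-\rho)^2\\
\text{coefficient of }zy^2\text{ in }H_{yy}&2(\rho q+\beta\gamma)\\
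\text{coefficient of }z^2\text{ in }H_{yy}&\theta\rho^2+\beta^2
\end{array}\]
Now compute the same six values from $H=|\phi|^2$. Types $(n)$ and $(n-2,2)$ contribute nothing. The other two types give the same expressions in the bold vectors, with inner products in place of products. The first four rows yield
\[|\bs\gamma|=|\gamma|,\qquad|\mathbf q|=|q|,\qquad\langle\mathbf J,\mathbf q\rangle=Jq,\qquad|\mathbf J-\bs\rho|=|J-\rho| .\]
Since $(J-\rho)q>0$, the Cauchy--Schwarz inequality gives $\langle\mathbf J-\bs\rho,\mathbf q\rangle\le(J-\rho)q$. Thus $\langle\bs\rho,\mathbf q\rangle\ge\rho q$. The fifth row then gives $\langle\bs\beta,\bs\gamma\rangle\le\beta\gamma<0$, so $|\bs\beta|\ge|\beta|$. The sixth row gives the claim.
\end{proof}

\subsection{An off-diagonal direction}

Let $A_{z,y}=\diag(\delta+y,\delta-y,0,\dots,0)$, $D=\diag(1,-1,0,\dots,0)$, and $B=e_1e_2^T+e_2e_1^T$. By \eqref{eq:hessian},
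\[|\Phi(A_{z,y};B)|^2=y^{-1}\partial_yf_n=\int_0^1H_{yy}(z,ty)\,dt .\]
This is a multiple of $y^4$ when $z=0$, so we may write
\[\Phi(A_{z,y};B)=z\,m+z^2m'+yz\,m''+y^2G .\]
Comparing the coefficients of $zy^2$ and $y^4$, and using $C_1=0$, we get
\begin{equation}\label{eq:G}
\langle m,G\rangle=\tfrac13(\rho q+\beta\gamma)=-\tfrac12\gamma^2,\qquad |G|^2=\tfrac15(q^2/\theta+\gamma^2).
\end{equation}

Let $L_{il}$ be the action on $V$ of the infinitesimal rotation in the $(i,l)$-plane. Let $R$ be the rotation by $\pi/4$ in the $(1,2)$-plane that takes $D$ to $B$. Rotations in this plane fix $A_{z,0}$, so
\[L_{12}^2m=-4m,\qquad m=Ra,\qquad\text{where } a=\partial_z\Phi(A_{z,0};D)\big|_{z=0}.\]
By the list of types, $a$ is the sum of a vector of type $W$ with squared norm $\theta|\bs\rho|^2$ and a vector of type $\Lambda^2W$. Let $G'$ be the orthogonal projection of $G$ to the kernel of $L_{12}^2+4$, and put $\mu=R^{-1}G'$. Then $\langle m,G\rangle=\langle a,\mu\rangle$.

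\begin{lemma}\label{lemma:casimir}
The vector $\mu$ has no component of type $\Lambda^2W$.
\end{lemma}
\begin{proof}
Setting $z=0$ and $y=\pm1$ gives
\[G=\Phi(2e_1e_1^T;B)=\Phi(2e_2e_2^T;B).\]
Rotations in the $(2,3)$-plane fix $e_1e_1^T$ and act on $B$ with weight $1$, so $L_{23}^2G=-G$. Likewise $L_{13}^2G=-G$. The Casimir operator $\Omega=-(L_{12}^2+L_{13}^2+L_{23}^2)$ of $SO(3)$ therefore satisfies $\Omega G=(2-L_{12}^2)G$. It commutes with $L_{12}$, so $\Omega\mu=6\mu$. Since $\Omega$ acts on $\mathcal H_\ell$ by $\ell(\ell+1)$, the vector $\mu$ lies in a sum of copies of $\mathcal H_2$.

The vector $G$ is fixed by $O(n-2)$, and it is negated by the reflection in either of the first two coordinates. The same holds for $G'$. These reflections invert $R$, and $R^2G'=-G'$. Hence they fix $\mu$, as does $O(n-2)$.

Identify $\mathcal H_2$ with the traceless symmetric $3\times3$ matrices. Those fixed by the diagonal rotations are diagonal, and the three cyclic permutations of a traceless diagonal matrix add up to zero. Thus $\mu+c\mu+c^2\mu=0$ for the cycle $c=(1\,2\,3)$.

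The component of $\mu$ of type $\Lambda^2W$ is fixed by $\Sy_{n-2}$, so it has the form $(e_1^\circ\wedge e_2^\circ)\otimes\mathbf b$. Its cyclic sum is $\bigl((e_2-e_1)\wedge(e_3-e_1)\bigr)\otimes\mathbf b$. Therefore $\mathbf b=0$.
\end{proof}

By Lemmas~\ref{lemma:rho} and~\ref{lemma:casimir}, $\langle a,\mu\rangle^2\le\theta\rho^2|G|^2$. With \eqref{eq:G}, this reads
\[5\gamma^4\le4\rho^2(q^2+\theta\gamma^2).\]
This contradicts \eqref{eq:signs}, so $\widehat f_n$ is not sos-convex.

\section{Proof of sos-convexity of $\widehat f$ for $n\le2$ or $d\le4$}\label{section:positive}

Throughout this section, $f$ is symmetric and sos-convex. The case $n=1$ is trivial.

\subsection{The case $n=2$}

Write $A=sI+\left[\begin{smallmatrix}X_1&X_2\\X_2&-X_1\end{smallmatrix}\right]$ with $X\in\R^2$, and write $B$ likewise in terms of $\dot s$ and $\dot X$. Put $r=|X|$, $\dot r=\langle X,\dot X\rangle/r$, and $\Delta=\det(X,\dot X)$. Then $\widehat f=g(s,r)$, where $g(s,r)=f(s+r,s-r)$ is even in $r$, and
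\[H_{\widehat f}=H_g(s,r;\dot s,\dot r)+\frac{\Delta^2}{r^2}\int_0^1H_g(s,tr;0,1)\,dt .\]
The right side is linear in $H_g$, so we may treat the squares in $H_g$ one at a time. In an $\Sy_2$-equivariant certificate, each square has the form $(a\dot s+br\dot r)^2$ or $(ar\dot s+b\dot r)^2$, where $a$ and $b$ are polynomials in $s$ and $r^2$. Put $b_t=b(s,t^2r^2)$ and $\bar b=\int_0^1b_t\,dt$. The two forms contribute, respectively,
\[\bigl(a\dot s+b\langle X,\dot X\rangle\bigr)^2+\Delta^2\int_0^1(tb_t)^2\,dt\]
and
\[\Bigl|a\dot sX+\bar b\dot X+\frac{b-\bar b}{r^2}\langle X,\dot X\rangle X\Bigr|^2+\Delta^2|X|^2\int_0^1\Bigl(\frac{b_t-\bar b}{r^2}\Bigr)^2dt .\]
The quotients are polynomials. An integral of squares of bounded degree is a sum of squares, so $\widehat f$ is sos-convex.

\subsection{The case $n\ge3$ and $d\le4$}

Write points and directions as $s\mathbf 1+x$ and $\dot s\mathbf 1+\dot x$ with $x,\dot x\in W$. Write $A=sI+X$ and $B=\dot sI+\dot X$ with $X,\dot X$ traceless. We have $f=ap_4+g(s,p_2,p_3)$ for a constant $a$ and a polynomial $g$. Put $X*\dot X=\frac12(X\dot X+\dot XX)$ and, using the Frobenius norm,
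\[M_1=|X|^2|\dot X|^2,\qquad M_2=\langle X,\dot X\rangle^2,\qquad M_3=|X*\dot X|^2,\qquad M_4=\tfrac12|X\dot X-\dot XX|^2 .\]
The Hessian of $\tr(X^4)$ is $12M_3+2M_4$.

The operator $X\otimes\dot X+\dot X\otimes X$ on $\Lambda^2\R^n$ has squared norm $M_1+M_2-2M_3-M_4$. For symmetric $C$, the operator $C\otimes I+I\otimes C$ on $\Lambda^2\R^n$ has squared norm $(n-2)|C|^2+\tr(C)^2$. The inner product of the two is $-2\langle C,X*\dot X\rangle$. Project the first operator to the orthogonal complement of all operators of the second kind. (This is the Weyl part of a curvature tensor; the same representation is used in~\cite{Kummer}.) The projection has squared norm
\[N=M_1+M_2-2M_3-M_4-\frac4{n-2}\Bigl(M_3-\frac{M_2}n\Bigr)-\frac{2M_2}{n(n-1)} .\]
So $N$ is a sum of squares. For $n\ge4$, its restriction to diagonal matrices is a positive multiple of the squared norm of the $(n-2,2)$-component of $x\otimes\dot x$. For $n=3$ it vanishes identically, since every symmetric operator on $\Lambda^2\R^3$ is of the second kind.

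Decompose a certificate for $f$ using $W\otimes W=(n)\oplus W\oplus\Lambda^2W\oplus(n-2,2)$, where the last summand is absent for $n=3$. This shows that $H_f$ is the restriction to diagonal matrices of a sum of squares
\[L=\sum_ig_i\bigl(s,\dot s,\langle X,\dot X\rangle\bigr)^2+\sum_i\bigl|a_i(X*\dot X)^\circ+\ell_iX+\ell_i'\dot X\bigr|^2+c'(M_1-M_2)+cN .\]
Here the $a_i$ are constants, $\ell_i$ and $\ell_i'$ are polynomials in $s,\dot s$, and $c'\ge0$. For $n\ge4$ we have $c\ge0$. For $n=3$ we may choose any real $c$.

The difference $H_{\widehat f}-L$ vanishes on diagonal matrices. In each bidegree in $(X,\dot X)$ of total degree at most $3$, there is at most one product of traces, and it is non-zero on diagonal matrices. So the difference is a linear combination of $M_1,\dots,M_4$. The coefficients of $M_3$ and $M_4$ are
\[12a-\sum a_i^2+\frac{2n}{n-2}\,c\qquad\text{and}\qquad 2a+c .\]
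For $n\ge4$, the restrictions of $M_1,M_2,M_3$ to diagonal matrices are linearly independent, so their coefficients vanish. For $n=3$, choose $c$ so that the coefficient of $M_3$ vanishes, and use the independence of $M_1$ and $M_2$. In both cases,
\[H_{\widehat f}=L+\Bigl(\frac16\sum a_i^2+\frac{2(n-3)}{3(n-2)}\,c\Bigr)M_4 .\]
This is a sum of squares, which proves Theorem~\ref{theorem:main}(a).

\section{Proof of failure in degrees $d\ge8$}\label{section:higher}

\subsection{Homogeneous examples}

Let $n\ge3$ and $d=2m\ge8$. In the coordinates $s\mathbf 1+x$ on $\R^n$, define the symmetric form
\[F_K=s^df_n(x/s)+\varepsilon(s^2+p_2)^m+Ks^d .\]
The restriction of $\widehat F_K$ to $s=1$ is $\widehat f_n+\varepsilon(1+|X|^2)^m+K$. By closedness, we can fix $\varepsilon>0$ so small that this is not sos-convex, whatever $K$ is. It remains to find $K$ for which $F_K$ is sos-convex.

Suppose that there is none. For each $K>0$, there is a linear functional of norm $1$ on the forms of bidegree $(d-2,2)$ that is non-negative on squares and negative on $H_{F_K}$. Letting $K\to\infty$ along a subsequence gives a functional $\lambda\ne0$, non-negative on squares, with
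\[\lambda(s^{d-2}\dot s^2)=0,\qquad\lambda(H_{F_0})\le0 .\]

Use orthonormal coordinates on $W$, and call a monomial $M$ of bidegree $(m-1,1)$ \emph{null} if $\lambda(M^2)=0$. By the Cauchy--Schwarz inequality, $\lambda$ vanishes on all multiples of a null monomial. The monomial $s^{m-1}\dot s$ is null. Suppose that $l\ge2$ and that all monomials divisible by $s^l\dot s$ are null. The square of a monomial divisible by $s^{l-1}\dot s$ is a multiple of one of them, since $2l-2\ge l$. By downward induction, $\lambda$ vanishes on every multiple of $s\dot s$.

Modulo $s\dot s$, the Hessian of $s^df_n(x/s)$ is the sum of squares $s^{d-2}H_{f_n}(x/s;\dot x)$, with the extra term $2\dot s^2g(x)$ if $d=8$. Here $g$ is the sextic part of $f_n$. It is a sum of squares, because $30g$ is the leading form of $H_{f_n}(x;x)$. So $\lambda$ is non-negative on this Hessian.

Finally, the Hessian of $(s^2+p_2)^m$ is $2m(s^2+p_2)^{m-1}(\dot s^2+Y)$ plus a sum of squares. The first term is a positive combination of the squares of all monomials of bidegree $(m-1,1)$. These are not all null, because $\lambda\ne0$. Hence $\lambda(H_{F_0})>0$, a contradiction. Together with the sextics $f_n$, this proves Theorem~\ref{theorem:main}(b).

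\subsection{Remarks}

Part (b) also holds for Hermitian matrices, since sos-convexity is preserved by restriction to the real symmetric ones.

The lifting theorem of~\cite{Kummer} assumes that only partitions with at most two rows occur. In both Section~\ref{section:three} and Section~\ref{section:four}, the obstruction comes from the three-row partition $(n-2,1,1)$.

If Question~\ref{question:main} is restricted to homogeneous $f$, then Theorem~\ref{theorem:main} answers it in every case except $d=6$ with $n\ge3$. Our sextics are not homogeneous, and the homogenization above needs $d\ge8$. We do not know the answer for sextic forms.

\begin{thebibliography}{99}

\bibitem{AP1} A.~A. Ahmadi and P.~A. Parrilo, A convex polynomial that is not sos-convex, \emph{Math. Program.} 135 (2012), 275--292.

\bibitem{AP2} A.~A. Ahmadi and P.~A. Parrilo, A complete characterization of the gap between convexity and sos-convexity, \emph{SIAM J. Optim.} 23 (2013), 811--833.

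\bibitem{BKM} R.~G. Bettiol, M.~Kummer, and R.~A.~E. Mendes, Two results on the convex algebraic geometry of sets with continuous symmetries, arXiv:2408.03231.

\bibitem{CL} M.-D. Choi and T.-Y. Lam, Extremal positive semidefinite forms, \emph{Math. Ann.} 231 (1977), 1--18.

\bibitem{CDT} B.~Collins, K.~J. Dykema, and F.~Torres-Ayala, Sum-of-squares results for polynomials related to the Bessis--Moussa--Villani conjecture, \emph{J. Stat. Phys.} 139 (2010), 779--799.

\bibitem{Davis} C.~Davis, All convex invariant functions of hermitian matrices, \emph{Arch. Math.} 8 (1957), 276--278.

\bibitem{GP} K.~Gatermann and P.~A. Parrilo, Symmetry groups, semidefinite programs, and sums of squares, \emph{J. Pure Appl. Algebra} 192 (2004), 95--128.

\bibitem{GK} N.~K. Green and E.~D. Kim, Further techniques on a polynomial positivity question of Collins, Dykema, and Torres-Ayala, arXiv:2307.06311.

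\bibitem{Hei} O.~Hein\"avaara, Tracial joint spectral measures, arXiv:2310.03227.

\bibitem{HN} J.~W. Helton and J.~Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010), 21--64.

\bibitem{KMN} I.~Klep, S.~A. McCullough, and C.~S. Nelson, On trace-convex noncommutative polynomials, \emph{Michigan Math. J.} 65 (2016), 131--146.

\bibitem{Kummer} M.~Kummer, Spectral linear matrix inequalities, arXiv:2008.13452.

\bibitem{LS} A.~S. Lewis and H.~S. Sendov, Twice differentiable spectral functions, \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 368--386.

\end{thebibliography}

\end{document}
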